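# The sharp leading constant in the chain rule for Gaussian averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurer's chain rule bounds the Gaussian average of the image of a set under a class of Lipschitz maps, with large unspecified constants. We show that the infimum of the admissible constants in its leading term is $\sqrt2$, and that it is $1$ if the maps are controlled on the convex hull of the set. The complexity of the class can at the same time be measured by a smaller quantity. For multi-layer models the loss caused by the constants becomes subexponential in the depth.

## 1 Introduction

Many generalization bounds in learning theory reduce to an estimate of the Gaussian average
$$G(Y)=\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle$$
of a set $Y\subset\mathbb R^n$, where $\gamma$ is a standard normal vector. A basic tool is the contraction inequality $G(\phi(Y))\le L(\phi)G(Y)$ for a Lipschitz map $\phi$. Its constant is one, so it can be applied any number of times.

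In multitask learning and in multi-layer models, the map is itself selected from a class $\mathcal F$. One then needs a bound on the Gaussian average of $\mathcal F(Y)=\{f(y):f\in\mathcal F,\ y\in Y\}$. How much of the contraction inequality survives?

**Definition 1.** Let $W\subset\mathbb R^n$ have diameter $D(W)$, and let $\mathcal F$ be a class of maps $W\to\mathbb R^m$. Let $L(\mathcal F,W)$ be their least common Lipschitz constant on $W$. With $\Delta\mathcal F(w,w')=\{f(w)-f(w'):f\in\mathcal F\}$, put
$$R(\mathcal F,W)=\sup_{w\ne w'}\frac{G(\Delta\mathcal F(w,w'))}{\|w-w'\|},\qquad \omega(r)=\sup_{\|w-w'\|\le r}G(\Delta\mathcal F(w,w')),$$
$$\Omega(\mathcal F,W)=\sum_{j\ge0}\omega\big(2^{-j}D(W)\big).$$

Since $\omega(r)\le rR(\mathcal F,W)$, we have $\Omega(\mathcal F,W)\le2D(W)R(\mathcal F,W)$. Maurer [11] proved the following chain rule.

**Theorem 1.** *There are universal constants $C_1,C_2$ such that for finite $Y$, finite $\mathcal F$ and $y_0\in Y$,*
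$$G(\mathcal F(Y))\le C_1L(\mathcal F,Y)G(Y)+C_2D(Y)R(\mathcal F,Y)+G(\mathcal F(y_0)).\tag{1}$$

He regarded the size of the constants as a major defect and asked for smaller ones. Later work supplied a version with logarithmic factors [16], a version for Bernoulli processes [5], and a proof of a Hanson–Wright inequality in Banach spaces based on (1) [1]. The closest result on constants is due to Khribch and Chérief-Abdellatif [9], who build on Liu [10] and Zadik [18]. They compare centered sub-Gaussian processes with Gaussian ones, with constant $2e$ in general and $2\sqrt2$ for linear processes. To our knowledge the best value of $C_1$ has remained unknown.

To state our main result, let
$$Y^{(k)}=\{(y_1+\dots+y_k)/k:\ y_1,\dots,y_k\in Y\}.$$
Then $Y=Y^{(1)}\subseteq Y^{(k)}\subseteq \mathrm{Co}(Y)$, where $\mathrm{Co}(Y)$ is the convex hull. All these sets have the same diameter.

**Theorem 2.** *For every integer $k\ge1$ and every $\epsilon>0$ there is a constant $C(k,\epsilon)$ with the following property. If $Y\subset\mathbb R^n$ is finite, $\mathcal F$ is a finite class of maps $Y^{(k)}\to\mathbb R^m$ and $y_0\in Y$, then*
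$$G(\mathcal F(Y))\le\Big(\sqrt{1+\tfrac1k}+\epsilon\Big)L(\mathcal F,Y^{(k)})\,G(Y)+C(k,\epsilon)\,\Omega(\mathcal F,Y^{(k)})+G(\mathcal F(y_0)).\tag{2}$$
*For no $k$ can $\sqrt{1+1/k}$ be replaced by a smaller number, even if $\Omega(\mathcal F,Y^{(k)})$ is replaced by $D(Y)R(\mathcal F,Y^{(k)})$.*

Some remarks explain the scope of the result.

1. For $k=1$ the hypotheses are those of Theorem 1. Thus (1) holds for every $C_1>\sqrt2$ with a suitable $C_2$, and fails for every $C_1<\sqrt2$.

2. If the maps are defined on $\mathrm{Co}(Y)$, then taking $k=\lceil1/\epsilon\rceil$ and $\epsilon/2$ in (2) gives
$$G(\mathcal F(Y))\le(1+\epsilon)L(\mathcal F,\mathrm{Co}(Y))\,G(Y)+C_\epsilon D(Y)R(\mathcal F,\mathrm{Co}(Y))+G(\mathcal F(y_0)).\tag{3}$$
Up to $\epsilon$, this is the constant of the contraction inequality. It applies to the kernel and multitask models of [11], where $L$ and $R$ are bounded on the whole space.

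3. The quantity $\Omega$ can be arbitrarily small compared with $DR$ (Section 3.1).

4. We do not compute $C(k,\epsilon)$, and the proof gives a very large value. We also do not know whether $\epsilon=0$ is possible.

When both constants must be numerical, the following bound can be used. It is an adaptation of the method of [9, 18], and its proof avoids majorizing measures, as requested in [11].

**Theorem 3.** *For every $\epsilon>0$, (1) holds with $C_1=2e(1+\epsilon)$ and $C_2=2+1/\epsilon$. In particular it holds with $C_1=6$ and $C_2=12$.*

Section 2 derives Theorem 2 from a comparison theorem at a single scale, and Section 3 gives applications. The comparison theorem is proved in Section 4 and Theorem 3 in Section 5.

## 2 Proving the sharp chain rule

Fix $k\geq1$ and $0<\epsilon\le1$, and put
$$\kappa=\sqrt{1+1/k},\qquad\tau=(\epsilon/200)^2.$$
Points of $\mathbb R^n\times\mathbb R^m$ are written $x=(y,z)$. Balls $B(z,r)$ are closed, and $C$ denotes universal constants.

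If any two points of the graph $\{(y,f(y))\}$ satisfied $\|z-z'\|\le\kappa L\|y-y'\|$, the Sudakov–Fernique inequality would finish the proof. We will show that, after a small Gaussian perturbation, the pairs which violate this condition cost little. We use the following property of the graph.

**Definition 2.** A finite set $S\subset\mathbb R^n\times\mathbb R^m$ is *$b$-predictable* if for all $x^1,\dots,x^k\in S$, with $\bar y=(y^1+\dots+y^k)/k$, there is a nonempty set $V\subset\mathbb R^m$ with $|V|\le e^{b^2}$ such that
$$\operatorname{dist}(z,V)\le\|y-\bar y\|+\tau$$
for every $(y,z)\in S$ with $\|y-\bar y\|\le4$ and $\|z-z^1\|\le4$.

Subsets of $b$-predictable sets are $b$-predictable.

For processes on a finite set, write $X\preceq X'$ if $\mathbb E\max(h+X)\le\mathbb E\max(h+X')$ for every deterministic function $h$. This relation is transitive. It is preserved when an independent process is added to both sides, by conditioning. It is also preserved under composition with a map onto the index set, by maximizing $h$ over the fibers.

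A centered Gaussian process with covariance $\Sigma$ is denoted by $\xi[\Sigma]$. A function of $(u_1,u_2)\in[0,1]^2$ is regarded as a kernel through
$$(u_1,u_2)=u(x,x')=\big(e^{-\|y-y'\|^2},\,e^{-\|z-z'\|^2}\big).$$
Every monomial $u_1^iu_2^j$ is a positive semidefinite kernel, and hence so is
$$K=\frac1{(2-u_1)(2-u_2)}=\sum_{i,j\ge0}2^{-i-j-2}u_1^iu_2^j .$$
Note that $K(x,x)=1$.

**Theorem 4.** *For every $H>0$ there are a polynomial $P(u_1,u_2)$, a number $\theta\in\{1,\frac12,\frac13,\dots\}$ and a constant $C_*$, all depending only on $k,\epsilon,H$, with the following properties.*

*(i) $P(x,x)=0$, and $K-tP$ is positive semidefinite for $0\le t\le\theta$. Moreover $P+1-K\ge0$ everywhere, and $P+1-K\ge H$ whenever*
$$\kappa\|y-y'\|+\epsilon/4\le\|z-z'\|\le5/2.\tag{4}$$

*(ii) Let $S$ be finite and let $a,b:S\to\{1,2,\dots\}$. Suppose that for every $i$ the set $\{a=i\}$ has at most $e^{i^2}$ elements and the set $\{b=i\}$ is $i$-predictable. Then for $2\le\lambda\le3$,*
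$$\xi[\lambda K-\theta P]\preceq\xi[\lambda K]+3\theta a+C_*b\quad\text{on }S.$$

The coefficient $3\theta$ in (ii) is the essential point. After $1/\theta$ applications it adds up to $3$, however large $H$ is.

We also use the following known facts.

**Theorem 5.**

*(a) (Sudakov–Fernique with means [17, 4].) If $X,X'$ are centered Gaussian processes and $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $X\preceq X'$.*

*(b) (Concentration [2, Theorem 5.5].) If $F$ is $L$-Lipschitz, then $\mathbb Ee^{t(F(\gamma)-\mathbb EF(\gamma))}\le e^{t^2L^2/2}$ for all $t$.*

*(c) (Talagrand's form of the Sudakov minoration [15, Proposition 2.1.4].) There is a universal $c\in(0,1]$ with the following property. If $v_1,\dots,v_N$ have mutual distances at least $r$ and the sets $U_i\subset B(v_i,cr)$ are finite and nonempty, then*
$$G\Big(\bigcup_iU_i\Big)\ge cr\sqrt{\ln N}+\min_iG(U_i).$$

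*(d) (Majorizing measures [13].) Every finite Euclidean set $T$ carries a probability measure $\mu$ such that*
$$\max_{x\in T}\int_0^\infty\sqrt{\ln\big(1/\mu(B(x,r))\big)}\,dr\le C\,G(T).$$

Inequality (2) is trivial if $Y$ is a singleton or $L=0$. Otherwise replace $f$ by $(f-f(y_0))/L$. Subadditivity of $G$ accounts for the last term of (2), so we may assume
$$L(\mathcal F,Y^{(k)})=1,\qquad f(y_0)=0\quad\text{for all }f\in\mathcal F.$$
Write $D=D(Y)$, $r_j=2^{-j}D$, $\Omega=\Omega(\mathcal F,Y^{(k)})$ and
$$T=\{(y,f(y)):y\in Y,\ f\in\mathcal F\}.$$
Then $G(\mathcal F(y))\le\omega(D)\le\Omega$ for all $y\in Y$. The next lemma shows that $T$ is predictable at all scales, at a total cost of order $\Omega$.

**Lemma 1.** *There are functions $b_j:T\to\{1,2,\dots\}$, $j\ge0$, such that every set $r_j^{-1}\{x\in T:b_j(x)=b\}$ is $b$-predictable, and*
$$\sum_{j\ge0}r_j\,(b_j(x)-1)\le C(\epsilon)\,\Omega\qquad\text{for all }x\in T.$$

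*Proof.* We telescope local Gaussian averages, as in Talagrand's proof of Theorem 5(d). Let $i_0$ be the least integer with $\sigma:=2^{-i_0}\le c\tau/2$. For $x=(y,z)\in T$ put $g(x,r)=G(\mathcal F(y)\cap B(z,r))$ and
$$\ell_j(x)=g(x,32r_j)-g(x,\sigma r_j)+(2+2/c)\,\omega(4r_j),\qquad b_j(x)=1+\Big\lfloor\frac{\ell_j(x)}{c\tau r_j}\Big\rfloor .$$
The function $g(x,\cdot)$ is nondecreasing with values in $[0,\Omega]$, and $\sum_j\omega(4r_j)\le3\Omega$. Hence $\sum_j\ell_j(x)\le(i_0+11+6/c)\Omega$, which gives the bound on the sum.

Fix $j$ and $w\in Y^{(k)}$, and write $r=r_j$. We first show that for every $x=(y,z)\in T$ with $\|y-w\|\le4r$ there are a point $v_x$ and a nonempty set $U_x\subset\mathcal F(w)\cap B(v_x,2\sigma r)$ such that
$$\|v_x-z\|\le\|y-w\|,\qquad G(U_x)\ge g(x,\sigma r)-(1+2/c)\,\omega(4r).\tag{5}$$
Let $\{d_1,\dots,d_N\}$ be a maximal $\sigma r$-separated subset of $\Delta\mathcal F(w,y)$. Theorem 5(c), applied to singletons, gives $\sigma r\sqrt{\ln N}\le\omega(4r)/c$. Put
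$$\mathcal F_i=\{f:\ \|f(y)-z\|\le\sigma r,\ \|f(w)-f(y)-d_i\|\le\sigma r\}.$$
The union of the sets $\mathcal F_i(y)$ is $\mathcal F(y)\cap B(z,\sigma r)$. Translating by $-z$ and using Theorem 5(b), we find a nonempty $\mathcal F_i$ with
$$g(x,\sigma r)\le G(\mathcal F_i(y))+\sigma r\sqrt{2\ln N}.$$
Also $G(\mathcal F_i(y))\le G(\mathcal F_i(w))+\omega(4r)$. So $v_x=z+d_i$ and $U_x=\mathcal F_i(w)$ satisfy (5).

Now fix $b$ and $z^1$ as well. Consider those $x\in T$ with $b_j(x)=b$, $\|y-w\|\le4r$ and $\|z-z^1\|\le4r$; we may assume there are some. Let $V$ be a maximal $\tau r$-separated subset of their points $v_x$. Each of these $x$ then satisfies $\operatorname{dist}(z,V)\le\|y-w\|+\tau r$.

It remains to bound $|V|$. Choose one $x$ for each element of $V$. Let $U$ be the union of the corresponding sets $U_x$, and let $x=(y,z)$ be the chosen point with the least $G(U_x)$. If $f(w)\in U$, then
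$$\|f(w)-z\|\le(2\sigma+4+8)r\le13r,$$
so $\|f(y)-z\|\le17r$. Together with Theorem 5(c) this gives
$$c\tau r\sqrt{\ln|V|}+G(U_x)\le G(U)\le g(x,32r)+\omega(4r).$$
By (5), $\sqrt{\ln|V|}\le\ell_j(x)/(c\tau r)\le b$. Since $w$ may be any average of $k$ points of $Y$, division by $r$ proves predictability. ∎

*Proof of Theorem 2.* Put $A=\kappa+\epsilon$. Call a pair $x,x'\in T$ *stretched* if $\|z-z'\|>A\|y-y'\|$.

*Step 1: the relevant scales.* We have $\|z\|\le D$ on $T$. So each stretched pair has a scale $j\ge0$, defined by $r_j<\|z-z'\|\le2r_j$. Let $J$ be the finite set of scales which occur.

Any finite set $U$ satisfies $D(U)\le\sqrt{2\pi}\,G(U)$, as one sees from its two-point subsets. Applying this to $\mathcal F(y')$ gives
$$\|z-z'\|\le\|y-y'\|+\sqrt{2\pi}\,\Omega\quad\text{on }T.$$
Since $1-1/A\ge\epsilon/2$, a stretched pair has $\|z-z'\|\le2\sqrt{2\pi}\,\Omega/\epsilon$. Therefore
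$$\sum_{j\in J}r_j\le11\,\Omega/\epsilon.\tag{6}$$

*Step 2: discretization.* Take $\mu$ from Theorem 5(d). For $j\in J$ put $\delta_j=\epsilon r_j/240$ and partition $T$ as follows. Among the unassigned points, choose a center $x_0$ with the largest $\mu(B(x_0,\delta_j))$. Its cell consists of all unassigned points within $2\delta_j$ of $x_0$. On this cell set
$$a_j=1+\Big\lfloor\sqrt{\ln\big(1/\mu(B(x_0,\delta_j))\big)}\Big\rfloor,$$
and repeat until $T$ is exhausted.

The balls $B(x_0,\delta_j)$ around the centers are disjoint, so at most $e^{i^2}$ cells have $a_j=i$. By the choice of the centers, $a_j(x)\le1+\sqrt{\ln(1/\mu(B(x,\delta_j)))}$. Comparing the sum with the integral in Theorem 5(d), and using (6) and Lemma 1, we get for all $x\in T$
$$\sum_{j\in J}r_ja_j(x)\le\frac C\epsilon\big(G(T)+\Omega\big),\qquad\sum_{j\in J}r_jb_j(x)\le C(\epsilon)\,\Omega.\tag{7}$$

In each cell choose a representative which minimizes $b_j$. Let $\pi_j(x)$ be the representative of the cell of $x$, and put $x_j=\pi_j(x)/r_j$. The set $S_j=\{x_j:x\in T\}$ satisfies the hypotheses of Theorem 4(ii), with
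$$a(x_j)=a_j(x),\qquad b(x_j)=b_j(\pi_j(x))\le b_j(x).$$

A stretched pair of scale $j$ satisfies $\|z-z'\|-\kappa\|y-y'\|>\epsilon r_j/3$. Passing to representatives changes each of the two distances by at most $8\delta_j=\epsilon r_j/30$. Hence $(x_j,x_j')$ satisfies (4). Put $\eta=\epsilon^2$ and apply Theorem 4 with $H=2/\eta^2$. By part (i), all $x,x'\in T$, stretched or not, satisfy
$$\|z-z'\|^2\le A^2\|y-y'\|^2+2\eta^2\sum_{j\in J}r_j^2\,(P+1-K)(x_j,x_j').\tag{8}$$

*Step 3: interpolation.* For $0\le t\le1$ define a process on $T$, with independent summands, by
$$X_t(x)=\sqrt t\,\langle\gamma,z\rangle+A\sqrt{1-t}\,\langle\gamma',y\rangle+\eta\sum_{j\in J}r_j\,\xi_j[(3-t)K](x_j).$$
Define $X_t'$ in the same way, with $(3-t)K-\theta P$ in place of $(3-t)K$.

Let $t\le1-\theta$. The increment variance of $X_t'$ minus that of $X_{t+\theta}$ equals $\theta$ times the right side of (8) minus $\theta$ times its left side. It is therefore nonnegative. Theorem 5(a), followed by Theorem 4(ii) for each $j$ in turn, yields
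$$X_{t+\theta}\preceq X_t'\preceq X_t+\eta\sum_{j\in J}r_j(3\theta a_j+C_*b_j).$$
After $1/\theta$ steps,
$$X_1\preceq X_0+\eta\sum_{j\in J}r_j\big(3a_j+C_*b_j/\theta\big).\tag{9}$$

By Jensen's inequality, $G(\mathcal F(Y))\le\mathbb E\max X_1$. At the other end,
$$\mathbb E\max_x\big(\xi_j[K](x_j)-2a_j(x)\big)\le\sum_{i\ge1}e^{i^2}\,\mathbb E(\gamma_1-2i)_+\le\sum_{i\ge1}e^{-i^2}\le1 .$$
Since $a_j\ge1$, this gives $\mathbb E\max X_0\le A\,G(Y)+6\eta\max_x\sum_jr_ja_j(x)$. Insert these estimates and (7) into (9), and use $G(T)\le G(Y)+G(\mathcal F(Y))$. We obtain
$$G(\mathcal F(Y))\le(\kappa+\epsilon)G(Y)+C\epsilon\big(G(Y)+G(\mathcal F(Y))\big)+C(k,\epsilon)\,\Omega,$$
where $C$ is universal. For small $\epsilon$ the term $C\epsilon\,G(\mathcal F(Y))$ can be absorbed on the left. Renaming $\epsilon$ proves (2).

*Step 4: optimality.* Let $Y=\{e_1,\dots,e_n\}$ be the standard basis, and let $\mathcal F$ consist of the maps $f_i(w)=\kappa w_ie_i$, $i\le n$.

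For $w,w'\in Y^{(k)}$, the vector $d=k(w-w')$ has integer entries in $[-k,k]$ which sum to zero. Hence
$$\sum_{l\ne i}d_l^2\ge\sum_{l\ne i}|d_l|\ge|d_i|\ge d_i^2/k .$$
Thus $\|d\|\ge\kappa|d_i|$, which means that $L(\mathcal F,Y^{(k)})\le1$. Since $\mathbb E\max_i|\gamma_id_i|\le\|d\|$, we have $R(\mathcal F,Y^{(k)})\le\kappa$. Also $D(Y)=\sqrt2$ and $G(\mathcal F(y_0))\le1$.

On the other hand $\mathcal F(Y)\supseteq\kappa Y$, so $G(\mathcal F(Y))\ge\kappa G(Y)$. As $G(Y)\to\infty$ with $n$, the leading constant is at least $\kappa$. ∎

## 3 Applications

### 3.1 Some properties of $\Omega$

The quantity $R$ is determined by the worst scale, however small that scale is. For example, let $\delta=2^{-j}$ and $W=\{0,\delta,1\}$, and let $\mathcal F$ consist of the maps $w\mapsto\min(w,\delta)v$ with $v$ in a finite set $V$. Then $D(W)R(\mathcal F,W)=G(V)$, while $\Omega(\mathcal F,W)\le(j+2)2^{-j}G(V)$.

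One can also bound $\Omega$ by ordinary Gaussian averages. If $G^*=\max_{w\in W}G(\mathcal F(w))>0$, then $\omega(r)\le\min(2G^*,Lr\sqrt m)$. Summing over the scales gives
$$\Omega(\mathcal F,W)\le2G^*\Big(2+\log_2^+\frac{L\,D(W)\sqrt m}{G^*}\Big).$$
With (2) this yields a chain rule of the kind proved in [16], but with no logarithm on the term $L\,G(Y)$.

### 3.2 Kernel machines and multitask learning

Consider the two-layer kernel model of [11, Section 3.3]. In the notation used there, it has $T$ tasks, $n$ examples per task, norm bounds $B_1,B_2$, intermediate dimension $m_1$ and second kernel width $\Delta_2$. That paper shows
$$G(Y)\le B_1\sqrt{Tnm_1},\qquad D(Y)\le2B_1\sqrt{Tn},\qquad G(\mathcal F(y_0))\le B_2T\sqrt n,$$
and, on the whole space, $L\le B_2/\Delta_2$ and $R\le\sqrt T\,B_2/\Delta_2$. Applying (3) to finite subsets and passing to the limit gives
$$\frac{G(\mathcal F(Y))}{nT}\le(1+\epsilon)\frac{B_1B_2}{\Delta_2}\sqrt{\frac{m_1}{nT}}+\frac{B_2\,(2C_\epsilon B_1/\Delta_2+1)}{\sqrt n}.$$
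The term containing the intermediate dimension no longer carries a large constant.

### 3.3 Iteration of the bound

Let $\mathcal F_1,\dots,\mathcal F_N$ be finite classes of maps between Euclidean spaces, with $L$ and $R$ computed on the whole space. Let $Y_0$ be a single point, $Y_i=\mathcal F_i(Y_{i-1})$ and $G_i=\min_{y\in Y_{i-1}}G(\mathcal F_i(y))$. Induction on (3), with $C_\epsilon\geq1$, gives
$$G(Y_N)\le c_N\sum_{i=1}^N\Big(\prod_{j>i}L(\mathcal F_j)\Big)\big(D(Y_{i-1})R(\mathcal F_i)+G_i\big),\qquad c_N=\inf_{\epsilon>0}C_\epsilon(1+\epsilon)^{N-1}.$$
Here $c_N=e^{o(N)}$, whereas iterating (1) produces the factor $C_1^{N-1}$.

## 4 Proof of Theorem 4

The argument borrows from the theory of spin glasses. Lemma 2 is a conditional form of the Ghirlanda–Guerra identities [6]. Lemma 3 adds one sample at a time, as in Talagrand's positivity principle [14]. The use of a perturbation containing all monomials is standard in that theory; see [12]. Conditioning on samples in order to apply the Brascamp–Lieb inequality also appears in [8]. The additional feature needed here is that the test function may be chosen from an exponentially long list after the samples have been seen.

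Let $S$ be finite, $h:S\to\mathbb R$, $\beta>0$ and $\xi=\xi[K]$. Given $\xi$, draw $x^1,x^2,\dots$ independently from $S$ with probabilities proportional to $e^{\beta(h+\xi)}$. Probabilities below refer to the joint law of $\xi$ and the samples.

For a finite nonempty index set $I$, let $\nu_I$ be the conditional law of a further sample given $x^I=(x^l)_{l\in I}$. Put
$$\Lambda_I(\phi)=|I|\,\nu_I(\phi)-\sum_{l\in I}\phi(x^l).$$
Write $[p]=\{1,\dots,p\}$. The first lemma says that $\Lambda_I$ hardly changes when $I$ is enlarged.

**Lemma 2.** *Let $\Phi$ be continuous on $[0,1]^{2d}$ and let $\delta>0$. For a tuple $\mathbf w=(w_1,\dots,w_d)$ of points of $\mathbb R^n\times\mathbb R^m$, put*
$$\phi_{\mathbf w}(x)=\Phi\big(u(x,w_1),\dots,u(x,w_d)\big).$$
*There is a constant $M=M(\Phi,\delta)$ with the following property. Let $\emptyset\ne I\subseteq[p]$. Let $\mathbf w$ be a function of $x^{[p]}$ which takes at most $e^{b^2}$ values for each value of $x^I$. Let $E$ be an event of positive probability determined by $x^{[p]}$. Then*
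$$\mathbb E\big[\Lambda_I(\phi_{\mathbf w})-\Lambda_{[p]}(\phi_{\mathbf w})\,\big|\,E\big]\le4p\delta+\frac M\beta\sqrt{2b^2+2\ln(1/\Pr E)}.$$

*Proof.* Let $\Psi_{ij}$ be a feature map of the kernel $u_1^iu_2^j$; its values are unit vectors. Then $\Psi=\bigoplus_{i,j}2^{-(i+j+2)/2}\Psi_{ij}$ is a feature map of $K$.

Approximate $\Phi$ uniformly within $\delta$ by a polynomial, and let $\tilde\phi_{\mathbf w}$ be the resulting function of $x$. By completing squares, each of its monomials has the form $t\langle\Psi_{ij}(w),\Psi_{ij}(x)\rangle$ for some point $w$ and some $t\in(0,1]$, where $i,j$ depend only on the monomial. Hence
$$\tilde\phi_{\mathbf w}=\langle\alpha_{\mathbf w},\Psi(\cdot)\rangle,\qquad\|\alpha_{\mathbf w}\|\le M(\Phi,\delta).$$
Replacing $\phi_{\mathbf w}$ by $\tilde\phi_{\mathbf w}$ changes $\Lambda_I-\Lambda_{[p]}$ by at most $4p\delta$. After projecting onto the span of $\Psi(S)$, we may work in finite dimension and write $\xi(x)=\langle\gamma,\Psi(x)\rangle$.

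Given $x^I$, the density of $\gamma$ at $g$ is proportional to
$$\exp\Big(-\frac{\|g\|^2}2+\beta\sum_{l\in I}\langle g,\Psi(x^l)\rangle-|I|\ln\sum_{x\in S}e^{\beta(h(x)+\langle g,\Psi(x)\rangle)}\Big).$$
Under this density the gradient of the exponent has mean zero. So $\bar\gamma_I=\mathbb E[\gamma\mid x^I]$ satisfies
$$\langle\alpha,\bar\gamma_I\rangle=-\beta\,\Lambda_I\big(\langle\alpha,\Psi\rangle\big)\quad\text{for every }\alpha.\tag{10}$$

The exponent is $-\|g\|^2/2$ plus a concave function. For such densities the Brascamp–Lieb inequality [3] gives $\operatorname{Var}\langle\alpha,\gamma\rangle\le\|\alpha\|^2$. It applies equally to all exponential tilts of the density, so it bounds the second derivative of the logarithmic moment generating function. Thus
$$\mathbb E\big[e^{\langle\alpha,\gamma-\bar\gamma_I\rangle}\,\big|\,x^I\big]\le e^{\|\alpha\|^2/2}.$$
Put $Z=\langle\alpha_{\mathbf w},\gamma-\bar\gamma_I\rangle$. Summing over the possible values of $\mathbf w$ gives $\mathbb Ee^{tZ}\le e^{b^2+t^2M^2/2}$. By Jensen's inequality and optimization in $t>0$,
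$$\mathbb E[Z\mid E]\le M\sqrt{2b^2+2\ln(1/\Pr E)}.$$
Both $\mathbf w$ and $E$ are determined by $x^{[p]}$, so on the left we may replace $\gamma$ by $\bar\gamma_{[p]}$. Applying (10) to $I$ and to $[p]$ completes the proof. ∎

Write $d(x,x')=(\|y-y'\|,\|z-z'\|)$, and let
$$\Delta=\{(s,\rho):\ s\ge0,\ \kappa s+\epsilon/8\le\rho\le3\}.$$

**Lemma 3.** *For every $\zeta_0>0$ there is a constant $C_0=C_0(k,\epsilon,\zeta_0)$ with the following property. If $S$ is $b$-predictable, $b\ge1$ and $\beta\ge C_0b$, then for every $h$,*
$$\Pr\{d(x^1,x^2)\in\Delta\}\le\zeta_0 .$$

*Proof.* Cover $\Delta$ by finitely many closed squares of half-width $\tau$ with centers in $\Delta$. It suffices to fix one such square $Q_1$ and a number $\zeta\in(0,1)$, and to show that
$$\Pr\{d(x^1,x^2)\in Q_1\}>2\zeta\tag{11}$$
is impossible once $\beta/b$ exceeds a constant depending only on $k,\epsilon,\zeta,Q_1$. Assuming (11), we will show that a geometrically impossible configuration has positive probability.

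Let $(s,\rho)$ be the center of $Q_1$. Let $Q_p$ be the concentric square of half-width $\tau_p=(2-1/p)\tau$. None of these squares contains $(0,0)$. Put
$$S_0=\big\{x:\ \Pr\{d(x^1,x^2)\in Q_1\mid x^1=x\}\ge\zeta\big\}.$$
By (11), $\Pr\{x^1\in S_0\}\ge\zeta$.

*The configurations.* Let $I=\{2,\dots,k+1\}$, and let $\bar y$ and $V$ be associated with $x^I$ by Definition 2. Let $v$ be a point of $V$ nearest to $z^1$, with a fixed rule for ties. Put $s_*=\kappa s/\sqrt2+5\sqrt\tau$. Let $E_p$ be the event that

- $x^1\in S_0$;
- $d(x^l,x^{l'})\in Q_p$ for all distinct $l,l'\le p$;
- if $p>k$, then $\|z^l-v\|\le s_*+\tau_p$ for all $l\in[p]\setminus I$.

For $p=k+1$ the third condition follows from the second. Indeed, the squared distances between the points $y^l$ are then within $14\tau$ of $s^2$, so
$$\|y^1-\bar y\|^2=\frac1k\sum_{l\in I}\|y^1-y^l\|^2-\frac1{2k^2}\sum_{l,l'\in I}\|y^l-y^{l'}\|^2\le\frac{\kappa^2s^2}2+21\tau\le s_*^2.$$
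Since $s_*\le4$ and $\|z^1-z^2\|\le4$, predictability gives $\|z^1-v\|\le s_*+\tau$.

*Large configurations do not exist.* Let $q=\lceil50/\epsilon\rceil$ and $N=k+q$. On $E_N$, the $q$ points $z^l$ with $l\in[N]\setminus I$ lie within $s_*+2\tau$ of $v$ and have mutual distances at least $\rho-2\tau$. For these points
$$\sum_{l<l'}\|z^l-z^{l'}\|^2\le q\sum_l\|z^l-v\|^2,$$
and consequently
$$\rho-2\tau-3/q\le(\rho-2\tau)\sqrt{1-1/q}\le\sqrt2\,(s_*+2\tau)\le\kappa s+10\sqrt\tau .$$
This implies $\rho-\kappa s\le12\sqrt\tau+3/q\le0.12\,\epsilon$, contrary to $(s,\rho)\in\Delta$. So $E_N$ is empty.

*Configurations can be extended.* Fix $p<N$. Choose a continuous function $\psi$ with $1_{Q_p}\le\psi\le1_{Q_{p+1}}$, and put $\psi_l(x)=\psi(d(x,x^l))$.

If $p\le k$, put $I'=[p]$ and $\phi=1$. If $p>k$, put $I'=[p]\setminus I$ and
$$\phi(x)=\chi(\|z-v\|)\prod_{l\in I}\psi_l(x),$$
where $\chi$ is continuous and $1_{[0,s_*+\tau_p]}\le\chi\le1_{[0,s_*+\tau_{p+1}]}$ on $[0,\infty)$.

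The function $\phi-\sum_{l\in I'}(1-\psi_l)$ is at most $1$. If $E_p$ occurs and this function is positive at $x^{p+1}$, then $E_{p+1}$ occurs.

On $E_p$, the function $\psi_l$ vanishes at $x^l$ and equals $1$ at the other $p-1$ samples. Also $\sum_{l\le p}\phi(x^l)=|I'|$. Thus
$$p\,\nu_{[p]}(1-\psi_l)=1-\Lambda_{[p]}(\psi_l),\qquad p\,\nu_{[p]}(\phi)=|I'|+\Lambda_{[p]}(\phi).$$
It follows that on $E_p$,
$$p\Pr\{E_{p+1}\mid x^{[p]}\}\ge\Lambda_{[p]}(\phi)+\sum_{l\in I'}\Lambda_{[p]}(\psi_l).\tag{12}$$

We compare each term with its counterpart for a smaller index set.

- We have $\Lambda_{\{l\}}(\psi_l)=\nu_{\{l\}}(\psi_l)\ge0$. For $l=1\in I'$ this is at least $\zeta$, because $x^1\in S_0$.
- If $p>k$, then $\phi$ vanishes at the samples $x^I$, so $\Lambda_I(\phi)=k\,\nu_I(\phi)\ge0$.
- If $p\le k$, then $\Lambda_{[p]}(\phi)=0$.

Lemma 2 applies to $\psi_l$, with index set $\{l\}$ and $\mathbf w=x^l$. For $p>k$ it applies to $\phi$, with index set $I$ and $\mathbf w=(x^I,(0,v))$, because $v$ has at most $e^{b^2}$ values given $x^I$. In both cases the required continuity on the closed cube holds, since $\psi$ and $\chi$ have compact support.

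Take $\delta=\zeta/(16N^2)$, and let $M$ be the largest of the finitely many constants which arise for $p<N$. There are at most $N$ terms in (12), so
$$p\Pr\{E_{p+1}\mid E_p\}\ge\frac{3\zeta}4-\frac{NM}\beta\sqrt{2b^2+2\ln(1/\Pr E_p)}.$$
Suppose that
$$\beta/b\ge(4NM/\zeta)\sqrt{2+2N\ln(2N/\zeta)}.$$
Then the right side is at least $\zeta/2$ whenever $\Pr E_p\ge(\zeta/2N)^p$. Since $\Pr E_1\ge\zeta$, induction gives $\Pr E_N\ge(\zeta/2N)^N>0$. This contradicts $E_N=\emptyset$. ∎

*Proof of Theorem 4.* Identify $(s,\rho)$ with $(e^{-s^2},e^{-\rho^2})\in[0,1]^2$. The region (4) becomes a compact set $\Delta'$, contained in the interior of $\Delta$ relative to $[0,1]^2$. On $\Delta'$ we have $2-u_1-u_2\ge\epsilon':=1-e^{-\epsilon^2/16}$.

Take a continuous function $\chi:[0,1]^2\to[0,1]$ which is $1$ on $\Delta'$ and $0$ outside $\Delta$. Let $\tilde P$ be a polynomial within $1/6$ of $(H/\epsilon'+1/3)\chi-1/6$, and put
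$$P=(2-u_1-u_2)\tilde P.$$
Then $P(x,x)=0$, $P\ge H$ on $\Delta'$, and $P\le0$ outside $\Delta$. Everywhere,
$$P\ge-(2-u_1-u_2)/3\ge-(1-K).$$
Choose $\theta$, the reciprocal of an integer, so that the coefficients of $P$ satisfy $\theta|P_{ij}|\le2^{-i-j-2}$. Then $K-tP$ has nonnegative coefficients for $0\le t\le\theta$. This proves (i).

For (ii), suppose first that $a$ and $b$ are constant. Take $C_0$ from Lemma 3 with $\zeta_0=\theta/\|P\|_\infty$, and put $\beta=a/\theta+C_0b$. For $0\le t\le\theta$ let
$$F(t)=\frac1\beta\,\mathbb E\ln\sum_{x\in S}\exp\big(\beta(h(x)+\xi[\lambda K-tP](x))\big).$$
Gaussian integration by parts and $P(x,x)=0$ give
$$F'(t)=\frac\beta2\,\mathbb EP(x^1,x^2),$$
where the samples are drawn with the weights appearing in $F(t)$.

The process $\xi[\lambda K-tP]$ is an independent sum of $\xi[K]$ and $\xi[(\lambda-1)K-tP]$. Condition on the second summand and absorb it into $h$. Lemma 3 then gives $\mathbb EP(x^1,x^2)\le\|P\|_\infty\zeta_0=\theta$. Also, $F(t)$ exceeds the corresponding expected maximum by an amount between $0$ and $\beta^{-1}\ln|S|\le a^2/\beta$. Hence
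$$\mathbb E\max\big(h+\xi[\lambda K-\theta P]\big)-\mathbb E\max\big(h+\xi[\lambda K]\big)\le\frac{\beta\theta^2}2+\frac{a^2}\beta\le2\theta a+C_0b.\tag{13}$$

In general, let $Z_{ij}$ be the maximum of $h+\xi[\lambda K-\theta P]$ over $\{a=i,\ b=j\}$, whenever this set is nonempty. Theorem 5(b) gives $\mathbb Ee^{Z_{ij}-\mathbb EZ_{ij}}\le e^{3/2}$. Therefore
$$\mathbb E\max_{i,j}Z_{ij}\le\max_{i,j}\big(\mathbb EZ_{ij}+\theta i+j\big)+\ln\sum_{i,j\ge1}e^{3/2-\theta i-j}.$$
By (13), the first term on the right is at most
$$\mathbb E\max_S\big(h+\xi[\lambda K]+3\theta a+(C_0+1)b\big).$$
The second term depends only on $\theta$. Since $b\ge1$, it can be absorbed into $C_*b$. ∎

## 5 Proof of Theorem 3

Following [9, 18], we reveal the maximizer through a Gaussian channel. To control the term containing $R$, we keep only those noise levels at which the estimation error has dropped by a fixed factor. Write $L,R,D$ for the quantities in (1), and put $X_y=\max_f\langle\gamma,f(y)\rangle$.

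The difference $X_y-X_{y'}$ is at most $\max_f\langle\gamma,f(y)-f(y')\rangle$. This function of $\gamma$ has mean at most $R\|y-y'\|$ and Lipschitz constant at most $L\|y-y'\|$. Let $(w,w')$ be a random pair in $Y^2$. Condition on its value, apply Theorem 5(b) with the transportation lemma [2, Lemma 4.18], and then use the Cauchy–Schwarz inequality. This gives
$$\mathbb E(X_w-X_{w'})\le\big(\mathbb E\|w-w'\|^2\big)^{1/2}\Big(R+L\sqrt{2I(\gamma;(w,w'))}\Big),\tag{14}$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

Let $y^*$ maximize $X_y$. We have $\mathbb EX_y\le G(\mathcal F(y_0))+DR$ for every fixed $y$, so we may assume that $y^*$ is not almost surely constant. With an independent Brownian motion $\mathsf B$, put
$$U_s=s^2y^*+\mathsf B_{s^2},\qquad\mathcal E(s)=\mathbb E\big\|y^*-\mathbb E[y^*\mid U_s]\big\|^2,\qquad\mathcal I(s)=I(y^*;U_s).$$
The function $\mathcal E$ is positive and continuous, decreases to zero, and satisfies $2\mathcal E(0)\le D^2$. We use the identity $\mathcal I'(s)=s\,\mathcal E(s)$ of [7] and Zadik's inequality $\int_0^\infty\mathcal E(s)\,ds\le2G(Y)$ [18, Section 2.3].

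By Fubini's theorem, $\int_0^\infty\mathcal I(s)s^{-2}\,ds=\int_0^\infty\mathcal E(s)\,ds$. The Cauchy–Schwarz inequality then gives
$$\int_0^\infty\sqrt{\mathcal E(s)\,\mathcal I(e^2s)}\,\frac{ds}s\le2e\,G(Y).$$
By averaging over $u\in[0,1]$, some grid $s_i=e^{2(i+u)}$, $i\in\mathbb Z$, satisfies
$$\sum_i2\sqrt{\mathcal E(s_i)\,\mathcal I(s_{i+1})}\le2e\,G(Y).\tag{15}$$

Put $t_0=0$, and let $t_{j+1}$ be the least grid point with $\mathcal E(t_{j+1})\le\mathcal E(t_j)/(1+\epsilon)^2$. If $t_{j+1}=s_{i+1}$, minimality gives $\mathcal E(t_j)\le(1+\epsilon)^2\mathcal E(s_i)$. Different $j$ correspond to different $i$.

Draw $w_j$ from the conditional law of $y^*$ given $U_{t_j}$, using fresh randomness for each $j$. The endpoint $U_s$ is a sufficient statistic for the path up to $s$. So, given the path up to $t_j$, the points $w_j$ and $w_{j+1}$ are independent and both have the conditional law of $y^*$. Thus
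$$\mathbb E\|w_{j+1}-w_j\|^2=2\mathcal E(t_j)\le D^2(1+\epsilon)^{-2j}.$$
Data processing gives $I(\gamma;(w_j,w_{j+1}))\le\mathcal I(t_{j+1})$. By (14),
$$\mathbb E(X_{w_{j+1}}-X_{w_j})\le DR\,(1+\epsilon)^{-j}+2(1+\epsilon)L\sqrt{\mathcal E(s_i)\,\mathcal I(s_{i+1})}.$$

Since $\mathbb E\|w_j-y^*\|^2=2\mathcal E(t_j)\to0$ and $Y$ is finite, $\mathbb EX_{w_j}\to G(\mathcal F(Y))$. Since $w_0$ is independent of $\gamma$, we have $\mathbb EX_{w_0}\le G(\mathcal F(y_0))+DR$. Summing over $j$ and using (15) yields
$$G(\mathcal F(Y))\le2e(1+\epsilon)L\,G(Y)+(2+1/\epsilon)DR+G(\mathcal F(y_0)).\qquad∎$$
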